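# Causal Transportability of Experiments through Feedback Loops: $z$-Transportability in Block-Recursive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *$z$-transportability* in systems with feedback. The task is to compute a causal effect in a target domain from observations there and from experiments on subsets of controllable variables $\mathbf Z$ in a source domain. Variables are real-valued. Models are smooth, with unique nondegenerate equilibria and positive densities, but are otherwise nonparametric and may have disturbances of any dimension. We consider *block-recursive* diagrams, in which no hidden confounder links a variable in a feedback loop to a variable outside that loop. We give a graphical condition that is sufficient in every such diagram, and necessary when the variables in each loop are all parents of one another. A polynomial-time algorithm tests the condition and returns a transport formula. Two principles of the acyclic theory fail. A factor can be transportable although it is neither identifiable in the target nor invariant across domains. An effect can also be both $z$-identifiable and transportable without being $z$-transportable. Finally, in any directed graph without hidden confounders and with at most one changed mechanism per loop, all effects are $z$-transportable if $\mathbf Z$ meets every directed cycle, and not otherwise.

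## 1 INTRODUCTION

Experiments are usually run in one place so that their conclusions can be used in another. Pearl and Bareinboim (2011) formalized this as *transportability*, using a selection diagram to mark the mechanisms that may differ between a source and a target domain. Lee and Honavar (2013) and Bareinboim and Pearl (2013) solved the version in which only a set $\mathbf Z$ can be manipulated in the source. Later work covers several sources and arbitrary lists of experiments (Bareinboim and Pearl, 2014; Lee et al., 2020).

The solution of Lee and Honavar rests on two principles. First, an effect splits into factors, and each factor must either be identified in the target or be copied from the source. Second, limited control and differences between domains are separate obstacles: an effect is $z$-transportable exactly when it is both (generalized) $z$-identifiable and transportable.

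These results assume an acyclic diagram. Markets, regulatory networks and physiological systems contain feedback, and it is natural to ask what a laboratory can tell us about such a system in the field. We answer this question for smooth real-valued systems whose diagram is block-recursive and whose loops have no missing arrows. The class includes all acyclic diagrams and allows any pattern of confounding inside a loop.

Neither principle survives. The unchanged mechanisms of a loop, once learned in the source, supply instruments that reveal a changed mechanism from target observations. We show that this works exactly when *no two variables of the loop are both uncontrollable, both changed, or confounded*. Most of the work lies in proving that each of these three obstructions is real for every affected query.

Several lines of work are close to ours. Forré and Mooij (2019) give a sound calculus and identification algorithm for cyclic models (see also Bongers et al., 2021). Their rules hold for variables of any dimension, and for that reason cannot yield our transport formula (Section 5.1). Hyttinen et al. (2012) characterize the experiments that identify a linear cyclic model. Dadgostari and Nazemi (2026) study validation and transport of equilibrium counterfactuals. Matzkin (2008) identifies nonparametric simultaneous equations that are invertible in their disturbances, which we do not assume.

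Our two positive tools also have classical roots. Lemma 1 is a formula of Kac–Rice type (Azaïs and Wschebor, 2009). Lemma 2 adapts the use of residuals as instruments in linear systems (Hausman and Taylor, 1983) and of conditional ranks as control variables in triangular systems (Imbens and Newey, 2009). Our contribution is the complete criterion and its consequences.

Section 2 fixes the setting and Section 3 develops the tools. Section 4 proves the criterion. Section 5 gives the algorithm and examples, and Section 6 discusses what remains open.

## 2 PRELIMINARIES

The observed variables $\mathbf V$ take values in $\mathbb R$, and we identify each with its index. A diagram $G$ has directed and bidirected edges. Directed cycles are allowed, but self-loops are not. A *loop* is a strongly connected component with at least two vertices. A set is *unconfounded* if no bidirected edge joins two of its members. For a map $g$, we write $\partial g$ for its Jacobian matrix and $(\partial g)_A$ for the principal submatrix indexed by $A$.

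**Definition 1** (Block-Recursive Diagram). $G$ is *block-recursive* if every bidirected edge with one end in a loop has its other end in the same loop. A loop is *saturated* if each of its variables is a parent of all the others.

All diagrams below are block-recursive. As usual, an edge permits a dependence without requiring it. Saturation therefore means that no exclusion restriction is assumed inside the loop.

A model consists of equations
$$V_i=f_i(V_{\mathrm{pa}(i)},W_{(i)},U_i).$$
There is a hidden variable $W_e$ for each bidirected edge $e$, and $W_{(i)}$ collects those at $i$. All the $W_e$ and $U_i$ are independent and take values in arbitrary spaces. The *response* of $i$ is
$$F_i^w(v)=\Pr\{f_i(v_{\mathrm{pa}(i)},w_{(i)},U_i)\le v_i\},\qquad F_i=\mathbb E\,F_i^W .$$
Thus $F_i$ is the distribution function of $V_i$ when all other variables are held fixed.

**Definition 2** (Regular Model). A model is *regular* if the following hold for every $w$.

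1. For every $u$, the map $f$ is $C^1$ in $v$, all principal minors of $I-\partial f$ are positive, and the equations have a solution under every intervention. The supremum of $|\partial f_i|$ over any compact set is integrable in $U_i$.
2. $F^w$ is $C^1$, and $\partial F^w$ is bounded on compact sets, uniformly in $w$.
3. All principal minors of $\partial F^w$ are positive.

The conditions on minors and solutions in item 1 hold for acyclic systems and for contractions in the maximum norm. By Lemma 1 below, item 3 says that densities are positive given $W$. Solutions are unique by the following result.

**Theorem 1** (Gale and Nikaido, 1965; Moré and Rheinboldt, 1973). *Let $g:\mathbb R^m\to\mathbb R^m$ be $C^1$, with all principal minors of $\partial g$ positive everywhere. For any $v\ne v'$ there is an index $i$ with $(v_i-v_i')(g_i(v)-g_i(v'))>0$. In particular, $g$ is injective.*

A selection diagram adds to $G$ a set $\mathbf S\subseteq\mathbf V$ of *shifted* variables. A source model and a target model form a *compatible pair* if both are regular and they differ only in the functions $f_i$ with $i\in\mathbf S$, and in the laws of hidden variables that enter no other equation. Stars denote target quantities.

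**Definition 3** ($z$-Transportability). Let $\mathbf X$ and $\mathbf Y$ be disjoint and let $\mathbf Z$ be arbitrary. The *data* are $P^*$ and the source distributions $P_{\mathbf z'}$ for all $\mathbf Z'\subseteq\mathbf Z$ and all values $\mathbf z'$, including $\mathbf Z'=\emptyset$. The effect of $\mathbf X$ on $\mathbf Y$ is *$z$-transportable* if any two compatible pairs with the same data have the same $P^*_{\mathbf x}(\mathbf y)$ for all $\mathbf x$.

The case $\mathbf S=\emptyset$ is *$z$-identifiability*, and the case $\mathbf Z=\mathbf V$ is *transportability*.

## 3 CLOSING AND OPENING A LOOP

For $A\subseteq\mathbf V$, let $Q[A](v)$ be the density of $V_A$ when the other variables are set to $v_{\mathbf V\setminus A}$. The data are $Q^*[\mathbf V]$ and the $Q[A]$ with $A\supseteq\mathbf V\setminus\mathbf Z$. We always use continuous versions, so it suffices to determine a density or a response almost everywhere.

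**Lemma 1** (Closing). *In a regular model, $Q[A]=\mathbb E\det(\partial F^W)_A$, which is continuous and positive. If $A$ is unconfounded, then*
$$Q[A]=\det(\partial F)_A. \tag{1}$$

*Proof.* Fix $w$ and $v_{\mathbf V\setminus A}$. Let $\kappa_\epsilon$ be a smooth probability density supported in $[-\epsilon,\epsilon]$, with distribution function $K_\epsilon$. Put $\Phi_i=K_\epsilon(v_i-f_i)$. For continuous $h$ with compact support,
$$\int h\det(\partial\Phi)_A\,dv_A=\int h\prod_{i\in A}\kappa_\epsilon(v_i-f_i)\,\det(I-\partial f)_A\,dv_A .$$
For each $u$, Theorem 1 shows that $v_A\mapsto v_A-f_A$ is a diffeomorphism onto an open set. This set contains $0$. By a change of variables, the right side is bounded by $\sup|h|$ and tends to $h(V_A)$ as $\epsilon\to0$.

Now average over $U$. The rows of $\partial\Phi$ are independent and have integrable bounds on compact sets. Hence the expected determinant is the determinant of the expected rows. The function $\mathbb E\Phi_i$ is the convolution of $F_i^w$ with $\kappa_\epsilon$ in $v_i$, so its gradient converges locally uniformly to that of $F_i^w$. Therefore
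$$\mathbb E[h(V_A)\mid W=w]=\int h\det(\partial F^w)_A\,dv_A .$$
Averaging over $W$ gives the first claim. If $A$ is unconfounded, the rows of $(\partial F^W)_A$ are independent, which gives (1). □

Equation (1) can be solved for any one response.

**Lemma 2** (Opening). *Let $A$ be unconfounded and $s\in A$. Fix the variables outside $A$, let $V_A$ have density $Q[A]$, and put $R=F_{A\setminus s}(V)$. For almost every $v_A$,*
$$F_s(v)=\Pr\{V_s\le v_s\mid R=F_{A\setminus s}(v)\}. \tag{2}$$
*Hence $Q[A]$ and the responses of $A\setminus s$ determine $F_s$.*

*Proof.* By (1), applied to subsets of $A$, the map $v_A\mapsto F_A(v)$ satisfies the hypothesis of Theorem 1. It is injective and its Jacobian determinant is the density of $V_A$. Thus $F_A(V)$ has density $1$ on a subset of the unit cube, and so is uniform on the cube. In particular, $F_s(V)$ is uniform and independent of $R$.

For two distinct points with the same value of $F_{A\setminus s}$, the index in Theorem 1 must be $s$. So, on the level set through $v$, the events $V_s\le v_s$ and $F_s(V)\le F_s(v)$ coincide. For almost every level set, the second event has conditional probability $F_s(v)$. The exceptional $v_A$ form a Lebesgue null set because $Q[A]>0$. □

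We also need the factorization of Tian and Pearl (2002) in this setting. The *blocks* of a set $A$ are its nonempty intersections with loops, together with the c-components (bidirected components) of the subgraph induced on the rest of $A$.

**Lemma 3.** *(a) If $A'\subseteq A$ contains every parent in $A$ of its members, then $Q[A']$ is a marginal of $Q[A]$.*

*(b) $Q[A]$ is the product of the $Q[B]$ over the blocks $B$ of $A$, and it determines each of them.*

*(c) If $A\cap\mathbf S=\emptyset$, then $Q^*[A]=Q[A]$.*

*Proof.* Parts (a) and (c) follow from uniqueness of solutions. For (b), order the strongly connected components of $G$ topologically, and let $A_t$ be the part of $A$ in the first $t$ of them. The matrix $(\partial F^w)_{A_t}$ is block triangular, and different blocks of $A$ involve disjoint sets of the $W_e$. Lemma 1 gives $Q[A_t]=\prod_B Q[B\cap A_t]$.

It follows that $Q[B]$ is the product of $Q[A_t]/Q[A_{t-1}]$ over those $t$ whose component meets $B$. Each $Q[A_t]$ is given by (a). □

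Let $D$ consist of $\mathbf Y$ and all vertices with a directed path to $\mathbf Y$ that avoids $\mathbf X$. By Lemma 3,
$$P^*_{\mathbf x}(\mathbf y)=\int\prod_{B\text{ a block of }D}Q^*[B]\;dv_{D\setminus\mathbf Y}. \tag{3}$$

Let $B$ be a block outside the loops. Following Shpitser and Pearl (2006), call $T\supsetneq B$ a *hedge* for $B$ if the subgraph on $T$ is connected by bidirected edges and contains a directed path from each vertex to $B$. A hedge meets no loop.

For $A\supseteq B$, repeatedly replace $A$ by the ancestors of $B$ within $A$, and then by the block containing $B$. Call the final set $\mathrm{Hull}(B,A)$. It is either $B$ or a hedge, and it contains every hedge inside $A$. By Lemma 3, *if $A$ contains no hedge for $B$, then $Q[A]$ determines $Q[B]$.*

## 4 $z$-TRANSPORTABILITY WITH FEEDBACK

**Definition 4** (Passing Block). A block $B$ of $D$ outside the loops *passes* if one of the following holds:

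- **(C1)** $B$ has no hedge.
- **(C2)** $B\cap\mathbf S=\emptyset$, and $T\setminus B$ meets $\mathbf Z$ for every hedge $T$.

Let $B$ be a block inside a loop $K$, and let $N=K\setminus\mathbf Z$ be the uncontrollable part of the loop. Then $B$ *passes* if one of the following holds:

- **(L1)** $B=K$.
- **(L2)** $B\cap\mathbf S=\emptyset$ and $N\subseteq B$.
- **(L3)** $B\cap\mathbf S=\emptyset$, $|N|=1$, and $B\cup N$ is unconfounded.
- **(L4)** $K$ is unconfounded, $|N|\le1$, and $|K\cap\mathbf S|\le1$.

We first show that a failing block yields two compatible pairs with equal data and different effects.

### 4.1 MODELS FOR THE COUNTEREXAMPLES

Fix a smooth distribution function $\Lambda$ with positive density and exponential tails, such that $\Lambda(v)=\frac12+v$ for $|v|\le\frac14$. Throughout Sections 4.1–4.3 we use $\Lambda(v_i)-\frac12$ as the coordinate of variable $i$, and again call it $v_i$. We also subtract $\frac12$ from each response. Variables now range over $(-\frac12,\frac12)$. The *neutral* response $F_i=v_i$ describes a uniform variable with no causes.

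Given $F_i^w$, we take $U_i$ uniform and let $f_i$ be the quantile function. Two kinds of responses are used.

*Trigonometric responses* have conditional densities that are trigonometric polynomials, bounded away from zero. We use them only along acyclic sets of edges. Here $\partial_jF_i^w$, for $j\ne i$, vanishes linearly at the ends of the range of $v_i$. The exponential tails of $\Lambda$ then make $\partial f_i$ bounded in the original coordinates.

*Tame responses* have the form $F_i^w=v_i+\phi_i^w$, with finitely many values of $w$ and smooth $\phi_i^w$ satisfying
$$\phi_i^w=0\ \text{ if }|v_i|\ge\tfrac14,\qquad \partial_j\phi_i^w=0\ \text{ if }|v_j|\ge\tfrac14,\qquad \sum_j|\partial_j\phi_i^w|\le\tfrac13 .$$
Then $\sum_j|\partial_jf_i|\le\frac12$. This bound also holds in the original coordinates, since a derivative is nonzero only where the coordinates involved are unchanged. So $f$ is a contraction, and both $I-\partial f$ and $\partial F^w$ have positive principal minors by diagonal dominance.

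By block triangularity, a tame system followed by an acyclic trigonometric one is regular.

### 4.2 BLOCKS OUTSIDE THE LOOPS

The next construction is a smooth, positive form of the parity argument for hedges.

**Lemma 4.** *If a block $B$ outside the loops fails, the effect is not $z$-transportable.*

*Proof.* Choose a hedge $T$. If $B\cap\mathbf S=\emptyset$, choose it with $T\setminus B$ disjoint from $\mathbf Z$. For $j\in D\setminus\mathbf Y$, pick a child $n(j)$ on a shortest path to $\mathbf Y$ within $D$. For $j\in T\setminus B$, pick a child $m(j)$ on a shortest path to $B$ within $T$. These edges form no cycle, since $T$ meets no loop.

Put $\zeta_i=\exp(2\pi\sqrt{-1}\,v_i)$, and for $i\in D$ put $\beta_i=\zeta_i\prod_{n(j)=i}\bar\zeta_j$. Let $p_i=1+\frac12\operatorname{Re}\beta_i$ for $i\in D\setminus B$, and $p_i=1$ otherwise. The first pair uses the conditional densities $p_i$ in both domains.

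For the second pair, define
$$\gamma_i=\beta_i\prod_{m(j)=i}\bar\zeta_j^{\,2}\quad(i\in B),\qquad \gamma_i=p_i\,\zeta_i^2\prod_{m(j)=i}\bar\zeta_j^{\,2}\quad(i\in T\setminus B).$$
Each $\beta_i$ and $\gamma_i$ integrates to zero in $v_i$. With $h=\prod_{B}\beta_i$, we have $\prod_T\gamma_i=h\prod_{T\setminus B}p_i$.

Orient a bidirected spanning tree of $B$, and place independent uniform unit complex numbers on its edges. Let $\sigma_i$ be the product of the incoming numbers and the conjugates of the outgoing ones. Define $\sigma_i'$ independently from a spanning tree of $T$. Set $\sigma_i=0$ off $B$ and $\sigma'_i=0$ off $T$, and use the densities
$$p_i'=p_i+\delta\operatorname{Re}(\sigma_i\beta_i)+\delta_i'\operatorname{Re}(\sigma_i'\gamma_i).$$
Choose the constants small, with $2^{1-|B|}\delta^{|B|}=-2^{1-|T|}\prod_T\delta_i'=\theta>0$.

Expand $\mathbb E\prod_{i\in A}p_i'$. A term vanishes unless each tree is used at all of its vertices or at none. Both trees contain $B$, so at most one is used. Therefore
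$$Q'[A]=\Big(1+\theta\,(\mathbf 1_{B\subseteq A}-\mathbf 1_{T\subseteq A})\operatorname{Re}h\Big)\prod_{i\in A}p_i .$$
Use this model in the target. Then $Q^*[\mathbf V]$ is unchanged.

If $B\cap\mathbf S=\emptyset$, use it in the source too. Every available $A$ that contains $B$ also contains $T$, so the data agree. If some $s\in B$ is shifted, use it in the source with $p_s'$ reset to $p_s$. This removes both extra terms, so the data again agree.

Since $B$ is a block of $D$, we have $T\not\subseteq D$. Thus $Q'[D]-Q[D]=\theta\operatorname{Re}h\prod_Dp_i$. This trigonometric polynomial has nonnegative coefficients and contains the monomial $\prod_D\beta_i=\prod_{\mathbf Y}\zeta_i$. That monomial survives integration over $D\setminus\mathbf Y$, so the effects differ. □

### 4.3 BLOCKS INSIDE A LOOP

Let $B=K\cap D\neq\emptyset$, where $K$ is saturated. Then $K\setminus B\subseteq\mathbf X$. Fix $b\in B$ and a directed path in $D$ from $b$ to $\mathbf Y$ whose other vertices lie outside $K$. The path may have length zero.

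It is not enough to change $Q^*[B]$, because the query may depend on the loop only through $V_b$.

**Definition 5** (Witness). A *witness* is a set $\Gamma\subseteq K$ with two compatible pairs of tame models on $\Gamma$ such that:

- **(W1)** The pairs agree on $Q^*[\Gamma]$, and on $Q[A]$ whenever $N\cap\Gamma\subseteq A\subseteq\Gamma$.
- **(W2)** For some setting of $\Gamma\setminus B$ in the target, they disagree on the law of a single variable $a\in B\cap\Gamma$, where $a=b$ or $b\notin\Gamma$.

**Lemma 5.** *If a witness exists, the effect is not $z$-transportable.*

*Proof.* If $b\notin\Gamma$, prefix the edge $a\to b$ to the path. We now have a path from $a$ to $\mathbf Y$ that meets $\Gamma$ only at $a$. Choose a sine or cosine $\ell$ whose expectations under the two laws of $V_a$ differ.

Give the vertex $i$ after $a$ the density $1+\frac12\ell(v_a)\cos2\pi v_i$. Give each later vertex $i$, with predecessor $j$, the density $1+\frac12\cos2\pi v_j\cos2\pi v_i$. Make all other variables outside $\Gamma$ neutral.

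In all four models, $Q[A]$ is $Q[A\cap\Gamma]$ times the same function, so the data agree. If the path has length zero, the effects differ by (W2). If it has length $r\ge1$ and ends at $y$, then $\mathbb E^*_{\mathbf x}\cos2\pi V_y=4^{-r}\,\mathbb E^*_{\mathbf x}\ell(V_a)$, which differs between the pairs. □

We build witnesses with three tools. Each concerns two variables of $K$, which we name $1$ and $2$.

**Swirls.** Let $\chi_0$ be a smooth cutoff, equal to $1$ on $[-\frac18,\frac18]$ and supported in $(-\frac14,\frac14)$. For a set $\Delta\supseteq\{1,2\}$, put $\chi_\Delta=\prod_{i\in\Delta}\chi_0(v_i)$ and call $[-\frac18,\frac18]^\Delta$ the *core*. Let $H(v_\Delta)\ge0$ be smooth and supported in $(-\frac1{16},\frac1{16})^\Delta$, with $H(0)>0$. The *swirl* $\Psi$ is the time-$\tau$ flow of
$$\dot v_1=\partial_2H,\qquad \dot v_2=-\partial_1H .$$
It moves only $v_1$ and $v_2$, preserves area in their plane, and is the identity off the core. Hence
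$$\det(\partial(F\circ\Psi))_A=\det(\partial F)_A\circ\Psi\qquad\text{if }1,2\in A. \tag{4}$$
Measure-preserving maps play a similar role in nonlinear independent component analysis (Hyvärinen and Pajunen, 1999). Below we choose a small constant $c>0$ and then a small $\tau>0$, so that all responses are tame.

**Means.** Let the responses $F+\tau\phi+O(\tau^2)$ be tame and free of $W$. When the variables outside $A$ are fixed, $V_A$ is the preimage of a uniform vector under the responses of $A$. Differentiating gives
$$\frac{d}{d\tau}\Big|_{\tau=0}\mathbb E\,V_A=-\int\operatorname{adj}\big((\partial F)_A\big)\,\phi_A\;dv_A . \tag{5}$$
Note also that an integral of $H$ over some of its arguments is nonzero and compactly supported in the others. Each of its partial derivatives is therefore nonzero somewhere.

**Mixing.** Suppose $1\leftrightarrow2$. Let $(F_1,F_2)$ and $(\tilde F_1,\tilde F_2)$ depend only on $v_\Delta$. Suppose their difference is $O(\tau)$ in $C^1$ and is supported inside the core. Let the edge carry independent uniform signs $W,W'$, and put
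$$\begin{aligned}\hat F_1&=F_1+\tau^{-1/2}W(\tilde F_1-F_1)+\tau^{1/2}W'\chi_\Delta F_1,\\ \hat F_2&=F_2+\tau^{1/2}W\chi_\Delta\tilde F_2+\tau^{-1/2}W'(\tilde F_2-F_2).\end{aligned}$$
Direct expansion gives $\mathbb E\hat F_i=F_i$ and $\mathbb E[\nabla\hat F_1\otimes\nabla\hat F_2]=\nabla\tilde F_1\otimes\nabla\tilde F_2$. Suppose the other responses are free of the signs. By Lemma 1, $Q[A]$ is then computed from $(\tilde F_1,\tilde F_2)$ if $A$ contains both $1$ and $2$, and from $(F_1,F_2)$ otherwise. We say that the two variables act *jointly as $\tilde F$ and singly as $F$*.

**Lemma 6.** *If a block $B$ inside a saturated loop fails, a witness exists.*

*Proof.* Since (L1) fails, $K\setminus B\ne\emptyset$. We give five constructions and then check that they cover all cases. Responses that are not mentioned are neutral. In Constructions 1–4, $\Delta=\Gamma$ and $\chi=\chi_\Gamma$.

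*Construction 1: $|N|\ge2$ and $N\not\subseteq B$.* Take $2\in N\setminus B$ and another variable $1\in N$.

- If $1\in B$, let $\Gamma=\{1,2\}$ and $a=1$, with $F$ neutral.
- If $1\notin B$, let $\Gamma=\{1,2,b\}$ and $a=b$, with $F_b=v_b+c\chi v_1$.

One pair uses $F$ in both domains and the other uses $F\circ\Psi$. Since $F$ is linear on the core, (4) gives (W1). By (5), the derivative of the mean of $V_a$ is a nonzero multiple of $\partial_2\int H\,dv_a$. This gives (W2).

*Construction 2: $|N|\ge2$, $N\subseteq B$, $s\in B\cap\mathbf S$, and either $b\in N$ or $b\ne s$.* Take $1,2\in N$, with $1=b$ if $b\in N$. Take $k\in K\setminus B$ and let $\Gamma=\{1,2,s,k\}$, where $s$ may equal $1$ or $2$. Then $b=1$ or $b\notin\Gamma$. Put $F_k=v_k+c\chi v_s$ in both domains. In the target, put
$$F_s^*=v_s+c\chi g,\qquad g=\begin{cases}v_2(v_k+cv_s)&\text{if }s\ne2,\\ \frac12(v_k+cv_s)^2&\text{if }s=2.\end{cases}$$
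The second pair is $(F\circ\Psi,F^*\circ\Psi)$, in which shared responses remain shared.

On the core, the source is linear and $Q^*[\Gamma]=1+c(\partial_sg-c\,\partial_kg)=1$. So (4) gives (W1). On the other hand, $q=Q^*[\Gamma\setminus k]$ equals $1+c\,\partial_sg$ on the core, so $\partial_2q$ is $c^2$ or $c^3$ there. By (5), at $v_k=0$ the mean of $V_1$ has derivative
$$-\int q\,\partial_2H=\int H\,\partial_2q>0 .$$

*Construction 3: $B$ meets $\mathbf S$ and $|K\cap\mathbf S|\ge2$.* We first define two maps $F$ and $\tilde F$ for any two variables with $1\in B$ and $2\ne b$.

- If $2\notin B$, let $\Gamma=\{1,2\}$, with $F$ neutral.
- If $2\in B$, take $k\in K\setminus B$ and let $\Gamma=\{1,2,k\}$, with $F_k=v_k+c\chi v_2$.

Put $\tilde F=\Psi\circ F$. It differs from $F$ only in components $1$ and $2$, and it has the same Jacobian determinant on $\Gamma$.

Now fix $\Gamma\setminus B$ and apply (5) to the mean of $V_1$. In the first case the derivative is $-\partial_2\int H\,dv_1$. In the second it is
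$$-\int(\partial_2H)(v_1,v_2,v_k+cv_2)\,dv_1dv_2=c\,\frac{d}{dv_k}\int H(v_1,v_2,v_k+cv_2)\,dv_1dv_2 .$$
Each is nonzero somewhere.

Under the present hypothesis we can choose $1,2\in\mathbf S$ with $1\in B$ and $2\ne b$. Both pairs use $F$ in the source. Their targets are $F$ and $\tilde F$.

*Construction 4: a bidirected edge has an end in $B\cap\mathbf S$; or $N=\{j\}$, $j\notin B$, and a bidirected edge lies in $B\cup N$.* Name the ends so that $1\in B$ and $2\ne b$. Take $\Gamma,F,\tilde F$ from Construction 3. Under the second hypothesis, choose $k=j$ if $k$ is needed, so that $\Gamma\setminus B=\{j\}$. Define $\hat F$ by mixing:

- If $2\in B$, the two ends act jointly as $\tilde F$ and singly as $F$.
- If $2\notin B$, they act jointly as $(v_1,v_2)$ and singly as $(\Psi_1,v_2)$.

In both cases, $\hat F$ and $F$ have the same $Q[A]$ for every $A\subseteq\Gamma$ except $A=B\cap\Gamma$. For that set, the mean of $V_1$ differs as in Construction 3.

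The first pair uses $F$ in both domains. The second uses $\hat F$ in the target. Under the second hypothesis it also uses $\hat F$ in the source, where $Q[B\cap\Gamma]$ is unavailable. Under the first, its source is $\hat F$ with the response of an end in $B\cap\mathbf S$ reset to neutral. The other end is neutral on average, so this source has the same factors as $F$.

*Construction 5: $s\in B\cap\mathbf S$, and two variables $1,2\ne s$ either are joined by a bidirected edge or both lie in $N\cap B$.* If they are not both in $B$, name them so that $2\notin B$, and let $\Gamma=\{1,2,s\}$ and $\alpha=1$. Otherwise name them so that $2\ne b$, take $k\in K\setminus B$, and let
$$\Gamma=\{1,2,s,k\},\qquad F_k=v_k+c\chi_\Gamma v_2,\qquad \alpha=F_k\,\chi_0(F_k).$$
Take $\Delta=\{1,2,s\}$ and $\chi=\chi_\Delta$. The response $F_k$ is the same in all four models, and $s$ is neutral in both sources. The remaining responses are
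$$\begin{array}{llll}\text{first pair:}&F_1=v_1+c\chi v_s,&F_2=v_2,&F_s^*=v_s+c\chi v_1\alpha,\\ \text{second pair:}&\tilde F_1=F_1\circ\Psi,&\tilde F_2=\Psi_2,&\tilde F_s^*=v_s+c\chi\Psi_1\alpha.\end{array}$$
If $1\leftrightarrow2$, we modify the second pair so that $1$ and $2$ act jointly as $\tilde F$ and singly as $F$. In either case, (W1) needs checking only for sets containing both variables.

In the source, such a factor is $\det(\partial F)_{\{1,2\}}$, multiplied by $\partial_kF_k$ if $k$ is in the set. The determinant equals $1$ on the core, so it is unchanged by (4).

In $Q^*[\Gamma]$, the gradient of $\alpha$ is zero or a multiple of row $k$. We may therefore treat $\alpha$ as a constant. With $\alpha$ frozen, the responses of $\{1,2,s\}$ are composed with $\Psi$. Their determinant is the constant $1-c^2\alpha$ on the core, so it too is unchanged. This proves (W1).

For (W2), apply (5) with $A=B\cap\Gamma$.

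- If $A=\{s\}$, the integrand is $c\,\partial_2H$.
- If $A=\{1,s\}$, variable $1$ acts singly, so only the response of $s$ changes. The integrands for $V_1$ and $V_s$ are $-c^2\partial_2H$ and $c\,\partial_2H$.
- If $A=\{1,2,s\}$, set $v_k=0$. On the core,
$$(\partial F^*)_A=\begin{pmatrix}1&0&c\\0&1&0\\c^2v_2&c^2v_1&1\end{pmatrix},\qquad \phi_A=\begin{pmatrix}\partial_2H\\-\partial_1H\\c^2v_2\,\partial_2H\end{pmatrix}.$$
The integrands for $V_1$ and $V_s$ are $(1-c^3v_2)\partial_2H-c^3v_1\partial_1H$ and $c^2v_1\partial_1H$. Their integrals are $2c^3\int H$ and $-c^2\int H$.

So the mean of each variable in $B\cap\{1,s\}$ changes for some setting of $\Gamma\setminus B$. Since $b\ne2$, this proves (W2).

*The cases are exhaustive.* Suppose first that $B\cap\mathbf S=\emptyset$. Failure of (L2) gives $N\not\subseteq B$. If $|N|\ge2$, use Construction 1. Otherwise failure of (L3) allows Construction 4.

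Suppose instead that $s\in B\cap\mathbf S$. Failure of (L4) leaves three possibilities.

- If $|K\cap\mathbf S|\ge2$, use Construction 3.
- If $K$ contains a bidirected edge, use Construction 4 when $s$ is an end of it, and Construction 5 otherwise.
- If $|N|\ge2$, use Construction 1 when $N\not\subseteq B$. When $N\subseteq B$, use Construction 5 if $b=s\notin N$, and Construction 2 otherwise. □

### 4.4 THE CRITERION

**Lemma 7** (Sufficiency). *If a block $B$ passes, the data determine $Q^*[B]$.*

*Proof.* Under (C1) or (L1), $Q^*[\mathbf V]$ determines $Q^*[B]$. Under (C2), the set $B\cup(\mathbf V\setminus\mathbf Z)$ contains no hedge. The source therefore gives $Q[B]$, which equals $Q^*[B]$.

Inside a loop, the experiment on $K\setminus A$ gives $Q[A]$ whenever $N\subseteq A\subseteq K$, by Lemma 3(b). This settles (L2).

Under (L3), let $N=\{j\}$. Integrating $Q[\{j\}]$ gives $F_j$. For each $i\in B\setminus j$, Lemma 2 recovers $F_i$ from $F_j$ and $Q[\{i,j\}]$. Then (1) gives $Q[B]=Q^*[B]$.

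Under (L4), the source gives every $F_i$ with $i\in K$, directly if $N=\emptyset$ and as above otherwise. At most one of these responses differs in the target. Lemma 2 recovers it from the others and $Q^*[K]$. Then (1) gives $Q^*[B]$. □

Equation (3) and Lemmas 4–7 prove the main result.

**Theorem 2** (Necessity and Sufficiency). *Consider regular models on a block-recursive diagram. If every block of $D$ passes, the effect of $\mathbf X$ on $\mathbf Y$ is $z$-transportable. If every loop is saturated, the converse also holds.*

We can now locate the failure of the intersection theorem of Lee and Honavar.

**Corollary 1.** *Consider regular models on a block-recursive diagram with saturated loops. An effect that is $z$-identifiable and transportable fails to be $z$-transportable if and only if some unconfounded loop $K$, with $B=K\cap D$ and $N=K\setminus\mathbf Z$, satisfies*
$$|K\cap\mathbf S|=1,\qquad |N|\ge2,\qquad N\cup(K\cap\mathbf S)\subseteq B\ne K .$$

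*Proof.* Apply Theorem 2 to $(\mathbf Z,\emptyset)$, $(\mathbf V,\mathbf S)$ and $(\mathbf Z,\mathbf S)$. Suppose a block passes the first two tests. By Definition 4 it passes the third, except possibly when it is a proper subset of a loop and meets $\mathbf S$.

In that case, the second test says that $K$ is unconfounded and $|K\cap\mathbf S|=1$. The first then says that $N\subseteq B$ or $|N|\le1$, while the third requires $|N|\le1$. □

Without hidden confounders, the controllable sets that serve all queries can be described with no saturation assumption.

**Theorem 3.** *Consider regular models on any directed graph without bidirected edges, and let $\mathbf S$ contain at most one vertex of each loop. Every effect is $z$-transportable if and only if $\mathbf Z$ meets every directed cycle.*

*Proof.* Suppose $\mathbf Z$ meets every cycle, and let $K$ be a loop. The graph on $N$ is acyclic, so $Q[N]=\prod_{j\in N}\partial_jF_j$ is a positive Bayesian network. It determines each $F_j$ with $j\in N$. For $i\in K\setminus N$, Lemma 2 applied to $N\cup\{i\}$ gives $F_i$. Applied to $Q^*[K]$, it gives the shifted response, if there is one. Responses outside the loops come from $Q^*[\mathbf V]$ by Lemma 3(b). Now (1) determines every effect.

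Conversely, let $1\to2\to\dots\to m\to1$ avoid $\mathbf Z$. We use the known ambiguity of Gaussian cycles (see Drton et al., 2011). Choose signs $\eta_i$ with product $-1$, and compare the models
$$V_i=2\eta_iV_{i-1}+U_i\qquad\text{and}\qquad V_i=\tfrac12\eta_iV_{i-1}+\tfrac12U_i ,$$
with standard normal $U_i$ and cyclic indices. Let all other variables be isolated, and use each model in both domains.

Both models are regular, since the principal minors of $I-\partial f$ are $1$ or $1+2^{\pm m}$. Their data agree because
$$\sum_i(v_i-2\eta_iv_{i-1})^2=\sum_i(2v_i-\eta_iv_{i-1})^2 .$$
The effects of $V_1$ on $V_2$ differ. □

Sets that meet every cycle also govern the control of deterministic network dynamics (Fiedler et al., 2013).

## 5 AN ALGORITHM FOR $z$-TRANSPORTABILITY WITH FEEDBACK

The algorithm in Figure 1 follows the proof of Lemma 7.

```
function LoopTR(X, Y, G, S, Z)
 1  D ← ancestors of Y after deleting X
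 2  for each block B of D:
 3    if B is outside the loops:
 4      if Hull(B, V) = B, get q[B] from the target
 5      else if B∩S = ∅ and Hull(B, B∪(V∖Z)) = B, get q[B] from the source
 6      else FAIL(B)
 7    else, with K the loop containing B:
 8      if (L1), get q[B] from the target
 9      else if (L2), get q[B] from the source experiment on K∖B
10      else if (L3) or (L4):
11        A ← B if (L3) holds, and K otherwise
12        get the responses of A from the source, using (2) if K ⊄ Z
13        if some s∈A is shifted, recompute its response from Q*[K] by (2)
14        get q[B] from (1)
15      else FAIL(B)
16  return the integral over D∖Y of the product of the q[B]
```
Figure 1: An algorithm for $z$-transportability in block-recursive diagrams.

### 5.1 EXAMPLES

*An experiment on the outcome.* Let $X\rightleftarrows Y$ be unconfounded, with $\mathbf S=\mathbf Z=\{Y\}$. The treatment cannot be manipulated, and the mechanism of the outcome may change arbitrarily. The source gives $F(x,y)=P(X\le x\mid do(y))$, and
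$$P^*(Y\le y\mid do(x))=P^*\big(Y\le y\;\big|\;F(X,Y)=F(x,y)\big). \tag{6}$$
This single factor is not invariant across domains. By Theorem 2 with $\mathbf Z=\emptyset$, it is not identifiable from the target either.

*Interacting obstacles.* Let $\{X,Y,Y'\}$ be a saturated, unconfounded loop, with $\mathbf Z=\{X\}$ and $\mathbf S=\{Y\}$. The effect of $X$ on $Y$ is $z$-identifiable, since the experiment measures it. It is transportable by (L4). By Corollary 1 it is not $z$-transportable. Control of any second variable restores $z$-transportability. Adding any bidirected edge destroys it, even if $\mathbf Z=\mathbf V$.

*The role of dimension.* Take Construction 3 with $\Gamma=\{1,2,k\}$. Regard $(V_1,V_2)$ as one vector-valued variable $Y$, and $V_k$ as $X$. This gives two pairs on $X\rightleftarrows Y$ with $\mathbf S=\{Y\}$, identical sources, equal target observations and different effects. So no calculus that is sound for variables of every dimension can establish the transportability expressed in (6).

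### 5.2 SOUNDNESS AND COMPLETENESS

**Theorem 4.** *For regular models on a block-recursive diagram, **LoopTR** runs in polynomial time and every formula it returns is correct. If all loops are saturated and it fails, the effect is not $z$-transportable.*

*Proof.* Each hull computation takes at most $|\mathbf V|$ rounds of graph search. With shared subexpressions, the output uses polynomially many marginalizations, products, quotients and applications of (1) and (2). Correctness follows from Lemma 7 and (3). The algorithm fails exactly when a block does not pass, so the last claim follows from Theorem 2. □

## 6 SUMMARY AND DISCUSSION

We have characterized $z$-transportability for regular real-valued models on block-recursive diagrams with saturated loops. Without loops, the criterion is the familiar one. With loops, a third way to obtain a factor appears: learn the unchanged responses in the source, and use them to recover the changed response from the target. This requires source knowledge of the whole loop, including mechanisms that the queried intervention removes. That is why limited control and differences between domains interact.

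The restrictions on the diagram matter. Missing arrows inside a loop can make more effects transportable, as Theorem 3 shows, and we do not have a query-by-query criterion for such loops. We also do not treat confounders that cross the boundary of a loop, or several sources. Lemmas 1 and 2 already allow responses learned in different sources to be combined, but a matching necessary condition remains to be found.
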